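# Jamming at Nondegenerate Saddle Points: An Average-Case Separation of Conjugate Gradient Formulas under Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** Many nonlinear Conjugate Gradient (CG) coefficients are designed to prevent jamming, the long runs of tiny steps seen in the Fletcher–Reeves (FR) method. We ask whether jamming occurs on a given function from a random starting point, and whether such coefficients remove it. **Methods:** We consider coercive $C^2$ functions with finitely many critical points, all nondegenerate, and follow the slope of the search line past a saddle point. **Findings:** With exact or strong Wolfe line search, the angle-based coefficient IR1 of Abdullahi and Ahmad reaches gradient norm $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly over bounded sets of starting points. Now let the function be $C^3$ in at least two variables, with a lowest saddle of index $m$. Run unrestarted FR with exact line search from a uniformly random point of a large ball. After almost every small tilt of the function near its minimizers, and for every $\gamma\in(0,1)$, more than $k$ iterations are needed with probability at least $k^{-m/2-\gamma}$, for all large $k\le\epsilon^{-2+\gamma}$. If $m=1$, the mean number of iterations is at least $\epsilon^{-1+\gamma}$ for small $\epsilon$. If there are two local minimizers, the mean time to come sufficiently close to any minimizer is infinite. **Application:** The results give an exponential average-case gap between CG formulas on one fixed function. The gap already occurs for a quartic in two variables.

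**Keywords:** Average-Case Complexity, Conjugate Gradient, Global Convergence, Jamming, Saddle Point

## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ have gradient $g$, and consider the problem

$$\min\{f(x):x\in\mathbf R^n\}.\tag{1}$$

Write $g_k=g(x_k)$. A CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

A *strong Wolfe* search, with $0<\delta<\sigma<1$, returns any $\alpha_k>0$ such that

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{3}$$

The *exact* search returns

$$\alpha_k=\min\{\alpha>0:\ g(x_k+\alpha d_k)^Td_k=0\}.\tag{4}$$

Table 1 lists the coefficients studied here. In it, $\theta_k$ is the angle between $g_k$ and $g_{k-1}$, $\phi_k=1-\cos\theta_k$, and $\mu>1$. See [2] for a survey of the classical formulas.

**Table 1.** CG coefficients

| Method | $\beta_k$ |
|---|---|
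| Fletcher–Reeves (FR) | $\Vert g_k\Vert^2/\Vert g_{k-1}\Vert^2$ |
| Conjugate Descent (CD) | $-\Vert g_k\Vert^2/g_{k-1}^Td_{k-1}$ |
| Dai–Yuan (DY) | $\Vert g_k\Vert^2/d_{k-1}^T(g_k-g_{k-1})$ |
| Nonnegative Polak–Ribière–Polyak (PRP+) | $\max\{0,g_k^T(g_k-g_{k-1})\}/\Vert g_{k-1}\Vert^2$ |
| Wei–Yao–Liu (WYL) [3] | $\phi_k\Vert g_k\Vert^2/\Vert g_{k-1}\Vert^2$ |
| Yao–Wei–Huang (YWH) [4] | $\phi_k\Vert g_k\Vert^2/d_{k-1}^T(g_k-g_{k-1})$ |
| IR1 [1] | $\phi_k\Vert g_k\Vert^2/\big(\mu\lvert g_k^Td_{k-1}\rvert+d_{k-1}^T(g_k-g_{k-1})\big)$ if $\phi_k<\mu$, and $0$ otherwise |

Abdullahi and Ahmad [1] proposed IR1 as a remedy for jamming. Their analysis aims at the conclusion $\liminf\|g_k\|=0$. FR with exact search has this property too [5], so it cannot show whether the remedy works.

Powell [6] explained why a bad FR direction tends to persist. Gilbert and Nocedal [7] developed this explanation and proved convergence for coefficients that become small after a short step. These arguments do not say how often a bad direction arises. Worst-case examples, such as those of Das Gupta, Freund, Sun and Taylor [8] and Diao [9], choose the function to defeat the method. The complexity bounds in [10, 11] concern methods with added restart tests. Du et al. [12] constructed functions on which gradient descent lingers near saddle points. The delay found here is of another kind: it can occur after the saddle has been left, inside a strongly convex well.

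We work with an arbitrary coercive $C^2$ function having finitely many critical points, all nondegenerate, and prove two results.

- **Angle-based coefficients do not jam (Theorem 4).** IR1, YWH and WYL stop after $O(\log(1/\epsilon))$ iterations under (3) or (4), with $\sigma<1/4$ for WYL. PRP+ with (4) stops after $O(\log^3(1/\epsilon))$ iterations. The constants depend on $f$ and are uniform over a level set.
- **Saddle points jam FR, CD and DY (Theorem 7).** Suppose also that $f$ is $C^3$, has a saddle, and $n\ge2$. After almost every small tilt near the minimizers, these methods with (4) have a running time whose tail, from a random start, is bounded below by a power law. If a lowest saddle has index one, which is automatic for $n=2$, the mean is at least $\epsilon^{-1+o(1)}$.

To our knowledge, no average-case separation of CG formulas on a fixed nonconvex function was known.

The first proof combines the argument of [7] on slowly turning directions with a Łojasiewicz inequality, as used in [13]. It needs no bound on the angle between $d_k$ and $-g_k$. The second uses an approximate-orthogonality estimate related to Cohen's analysis of restarted CG [14] and to the recurrences for loss of orthogonality in the Lanczos process [15].

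Section 2 states the algorithm and its descent properties. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats a test problem that needs no tilt.

## 2. Algorithm and Descent Property

### 2.1 Algorithm

1. Choose $x_0$ and $\epsilon>0$, and put $k=0$.
2. If $\|g_k\|\le\epsilon$, stop.
3. Form $d_k$ by (2), with the chosen coefficient.
4. Find $\alpha_k$ by (3) or (4) and form $x_{k+1}$. Increase $k$ by one and return to Step 2.

Let $N_\epsilon$ be the index at which the algorithm stops. For $v\ne0$ write $\hat v=v/\|v\|$. We often use

$$\|\hat v-\hat w\|\le2\|v-w\|/\|v\|.\tag{5}$$

For a method with descent directions, define

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad u_k=\hat d_k,\qquad h_k=\frac1{\|p_k\|},\qquad \tau_k=\beta_k\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k}.$$

Thus $h_k=-g_k^Tu_k$ is the initial downward slope of the search line. Dividing (2) by $-g_k^Td_k$ gives

$$p_k=\tau_kp_{k-1}+\frac{g_k}{g_k^Td_k}.\tag{6}$$

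For a constant $T\ge1$, consider the condition

$$\beta_k\ge0,\qquad -g_k^Td_k\ge\|g_k\|^2/T,\tag{7}$$

together with one of

$$\text{(A)}\quad\tau_k\le T\|\hat g_k-\hat g_{k-1}\|,\qquad\qquad\text{(B)}\quad\tau_k\le T\|g_k-g_{k-1}\|/\|g_k\|.$$

Descent properties of the angle-based methods are known [1, 4, 16]. We need the following form.

**Lemma 1.** *Under (3) or (4), IR1 and YWH satisfy (7) and (A) for some $T$. So does WYL, provided $\sigma<1/4$ in (3). Under (4), PRP+ satisfies (7) and (B).*

*Proof.* Assume inductively that $d_{k-1}$ is a descent direction. Put $\ell=g_k^Td_{k-1}/g_{k-1}^Td_{k-1}$, so that $|\ell|\le\sigma$, where $\sigma=0$ for (4). Note that

$$\phi_k=\tfrac12\|\hat g_k-\hat g_{k-1}\|^2\le\|\hat g_k-\hat g_{k-1}\|\le2.$$

The case $\beta_k=0$ is immediate. Otherwise, for IR1, and for YWH with $\mu=0$, substitution gives

$$\frac{-g_k^Td_k}{\|g_k\|^2}=\frac{1+\mu|\ell|+(\phi_k-1)\ell}{1+\mu|\ell|-\ell}\ge\frac{1-\sigma}{2+\mu},\qquad \tau_k=\frac{\phi_k}{1+\mu|\ell|+(\phi_k-1)\ell}\le\frac{\phi_k}{1-\sigma}.$$

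For WYL, the numbers $r_k=-g_k^Td_k/\|g_k\|^2$ satisfy $r_0=1$ and $r_k=1+\phi_k\ell r_{k-1}$. By induction,

$$\frac{1-4\sigma}{1-2\sigma}\le r_k\le\frac1{1-2\sigma}.$$

Hence $\tau_k=\phi_kr_{k-1}/r_k\le\phi_k/(1-4\sigma)$.

For PRP+ with (4), we have $-g_k^Td_k=\|g_k\|^2$ and $\tau_k=\max\{0,g_k^T(g_k-g_{k-1})\}/\|g_k\|^2$. ∎

Lemma 2 of [1] asserts that $\tau_k\le1$ for IR1. We do not use that assertion: after an exact step with $1<\phi_k<\mu$, the formula above gives $\tau_k=\phi_k>1$.

The next identity is classical [5, 6].

**Lemma 2.** *Under (4), FR, CD and DY coincide, and*

$$h_k^{-2}=\sum_{i=0}^k\|g_i\|^{-2}.$$

*In particular, $h_k\le\min_{i\le k}\|g_i\|$.*

*Proof.* Exactness gives $g_k^Td_{k-1}=0$ and $g_k^Td_k=-\|g_k\|^2$. The three denominators therefore agree, and $\tau_k=1$. The two terms on the right of (6) are orthogonal, so $\|p_k\|^2=\|p_{k-1}\|^2+\|g_k\|^{-2}$. ∎

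## 3. Global Convergence

**Assumption (3.1).**

i. The function $f$ is $C^2$, and $f(x)\to\infty$ as $\|x\|\to\infty$.

ii. The set $Z$ of critical points is finite, and the Hessian is nonsingular at each of them.

Fix a level set $\Omega=\{f\le F\}$ containing $Z$. Let $L$ be a Lipschitz constant of $g$ on a ball containing $\Omega$. By compactness and nondegeneracy there is $c_1>0$ such that

$$c_1\operatorname{dist}(x,Z)\le\|g(x)\|\le L\operatorname{dist}(x,Z)\qquad(x\in\Omega).\tag{8}$$

Both searches give $\|x_{k+1}-x_k\|\ge(1-\sigma)h_k/L$. This yields Zoutendijk's estimate

$$f(x_k)-f(x_{k+1})\ge c_0h_k^2,\tag{9}$$

with $c_0=\delta(1-\sigma)/L$ for (3) and $c_0=1/(2L)$ for (4).

We first show that the gradient can turn sharply only a bounded number of times along a nearly straight path, however close the path comes to $Z$.

**Lemma 3.** *Let Assumption (3.1) hold. For each $\psi>0$ there are $\vartheta\in(0,\frac12]$ and an integer $J$ with the following property. Suppose that a polygon has vertices $x_0,\dots,x_M\in\Omega\setminus Z$, and that the unit directions of its steps are within $\vartheta$ of one unit vector $u$. Then $\|\hat g_k-\hat g_{k-1}\|>\psi$ for at most $J$ indices $k$.*

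*Proof.* Let $t_k$ be the arc length from $x_0$ to $x_k$. Then

$$\|x_k-x_l-(t_k-t_l)u\|\le\vartheta|t_k-t_l|,\tag{10}$$

so the total length is at most $2\operatorname{diam}\Omega$.

Near $z\in Z$ we have $g(x)=\nabla^2f(z)(x-z)+o(\|x-z\|)$. Hence there are $\rho_0>0$ and $\psi_1\in(0,1]$ such that, for $x,x'\ne z$ within $2\rho_0$ of $z$,

$$\|\widehat{x-z}-\widehat{x'-z}\|\le\psi_1\quad\Longrightarrow\quad\|\hat g(x)-\hat g(x')\|\le\psi.$$

Put $\vartheta=\psi_1/8$.

By uniform continuity there is $\rho_1\in(0,\rho_0/2]$ such that a step of length at most $\rho_1$, starting at distance at least $\rho_0$ from $Z$, changes $\hat g$ by at most $\psi$. At most $2\operatorname{diam}\Omega/\rho_1$ steps are longer than $\rho_1$. It remains to count, for each $z\in Z$, the steps that change $\widehat{x-z}$ by more than $\psi_1$.

Let the vertex nearest to $z$ have arc length $t_*$ and distance $e>0$ from $z$. If $|t_k-t_*|\ge e/\vartheta$, then (10) and (5) show that $\widehat{x_k-z}$ is within $4\vartheta$ of $\operatorname{sign}(t_k-t_*)u$. Every counted step therefore meets the interval $|t-t_*|<e/\vartheta$. By (5), its length exceeds $e\psi_1/2$. There are at most $2+4/(\vartheta\psi_1)$ such steps. ∎

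**Theorem 4.** *Let Assumption (3.1) hold. Let Algorithm 2.1 use (3) or (4) and satisfy (7). There is a constant $C$, depending only on $f,F,T,\delta,\sigma$, such that for all $x_0\in\Omega$ and $0<\epsilon\le1/3$:*

*(a) under (A), $N_\epsilon\le C\log(1/\epsilon)$;*

*(b) under (B), $N_\epsilon\le C\log^3(1/\epsilon)$.*

*Proof.* Put $\Lambda=\log(1/\epsilon)$. We consider only iterations $k<N_\epsilon$. Define

$$\omega(t)=\big(\epsilon^2+\operatorname{dist}(t,f(Z))\big)^{1/2},\qquad\omega_k=\omega(f(x_k)),\qquad\Delta_k=\int_{f(x_{k+1})}^{f(x_k)}\frac{dt}{\omega(t)^2}.$$

The set $f(Z)$ is finite, the values $f(x_k)$ decrease, and $|(\log\omega)'|\le1/(2\omega^2)$ almost everywhere. Therefore

$$\sum_k\Delta_k=O(\Lambda),\qquad|\log(\omega_{k+1}/\omega_k)|\le\Delta_k/2.\tag{11}$$

For $z\in Z$ we have $|f(x)-f(z)|\le\frac L2\|x-z\|^2$. With (8) and $\|g_k\|>\epsilon$, this gives $\omega_k\le C_1\|g_k\|$ for some $C_1\ge1$. Put

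$$b_k=\frac{TC_1}{\omega_k\|p_k\|}.$$

Since $\omega^2$ is 1-Lipschitz, (9) gives $\Delta_k\ge\log(1+c_0h_k^2/\omega_k^2)$. Hence

$$\sum_k\min\{b_k,1\}^2=O(\Lambda).\tag{12}$$

By (6) and (7),

$$\|p_k-\tau_kp_{k-1}\|\le T/\|g_k\|\le b_k\|p_k\|.\tag{13}$$

Since $\tau_k\ge0$, it follows from (13) and (5) that

$$b_k\le\tfrac12\quad\Longrightarrow\quad\|p_k\|\le e^{2b_k}\tau_k\|p_{k-1}\|\ \text{ and }\ \|u_k-u_{k-1}\|\le2b_k.\tag{14}$$

**Case (a).** Apply Lemma 3 with $\psi=1/(2T)$. Choose an integer $M>J$ with $(2T)^J2^{J-M}\le e^{-2}$. Put $b=\vartheta/(2M)$ and

$$U_k=\log\max\{1/b_k,1/b\}.$$

Since $b_0\ge1$, we have $U_0\le U_k$ for all $k$. Condition (A) gives $\tau_k\le2T$. By (11) and (13), $1/b_k\le1+2Te^{\Delta_{k-1}/2}/b_{k-1}$. Thus

$$U_k-U_{k-1}\le\tfrac12\Delta_{k-1}+\log(1+2T).\tag{15}$$

Divide the run into blocks $\{j,\dots,j+M\}$, where $j$ is a multiple of $M$. Call a block *straight* if $b_k\le b$ throughout it. By (12), only $O(\Lambda)$ blocks are not straight.

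In a straight block, (14) keeps all directions within $\vartheta$ of $u_j$. By Lemma 3 and (A), all but at most $J$ of the factors $\tau_k$ are at most $1/2$. Hence (14) gives $\|p_{j+M}\|\le e^{-1}\|p_j\|$, and so

$$U_{j+M}-U_j\le-1+\tfrac12\sum_{k=j}^{j+M-1}\Delta_k.$$

Sum this over the straight blocks, and sum (15) over the others. By (11), there are only $O(\Lambda)$ straight blocks. This proves (a).

**Case (b).** Now call an index interval $[j,l]$ *straight* if $\sum_{j<k\le l}b_k\le1/4$. By (14), its vertices satisfy (10) with $\vartheta=1/2$.

For $z\in Z$, let $t_z$ be the arc length of the vertex nearest to $z$, and put $R_k^z=\epsilon+|t_k-t_z|$. Then

$$\|x_k-z\|\ge\max\{|t_k-t_z|/4,\ \epsilon/L\},\qquad\|x_k-x_{k-1}\|=|R_k^z-R_{k-1}^z|.$$

Let $v_k=\sum_{z\in Z}|\log(R_k^z/R_{k-1}^z)|$. Each sequence $R^z_k$ first decreases and then increases, so $\sum v_k=O(\Lambda)$.

By (B) and (8), $\tau_k\le C_2(e^{v_k}-1)$ for some $C_2\ge1$. Bernoulli's inequality then gives

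$$\log\tau_k\le-1+\log(1+e\tau_k)\le-1+eC_2v_k.$$

Consequently, by (14), every straight interval satisfies

$$\log\|p_l\|\le\log\|p_j\|+C_3\Lambda-(l-j).\tag{16}$$

Put $M=\lceil C_3\Lambda\rceil$ and $P=4MTC_1/\epsilon$. Then $\|p_0\|\le P$, and $b_k\le1/(4M)$ whenever $\|p_k\|>P$. Suppose that $\|p_l\|>P$, and let $j<l$ be the last index with $\|p_j\|\le P$. Cut $[j,l]$ into intervals of length $M$ and one shorter interval. They are all straight, so (16) gives

$$\log\|p_l\|\le\log P+C_3\Lambda=O(\Lambda).$$

On the other hand, $\|p_k\|\ge1/\max_\Omega\|g\|$ for all $k$. By (16), there is an integer $M'=O(\Lambda)$ such that no interval of length $M'$ is straight. By Cauchy–Schwarz, every such interval contributes at least $1/(16M')$ to (12). There are $O(M'\Lambda)$ consecutive intervals of this length, so $N_\epsilon=O(\Lambda^3)$. ∎

## 4. Jamming from a Random Starting Point

In this section $n\ge2$, and $f$ is $C^3$ and satisfies Assumption (3.1). The method is FR with the exact search (4) and no restarts. By Lemma 2, this includes CD and DY. The step (4) is a lower semicontinuous function of the point and the descent direction, so the iterates are Borel functions of $x_0$.

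A *saddle* is a critical point that is not a local minimizer. Its *index* is the number of negative eigenvalues of its Hessian. A *lowest saddle* is one with the least value of $f$.

A ball of radius $\eta$ about a saddle has volume of order $\eta^n$. The next lemma shows that a much larger set of starting points passes within $O(\eta)$ of it.

**Lemma 5.** *Let $z$ be a saddle of index $m\le n-1$, and let $\gamma,\rho>0$. There are $c,C>0$ such that, for all small $\eta>0$, the following holds on a Borel set $E_\eta$ of starting points of volume at least $\eta^{m+\gamma}$. For some index $k$:*

*(i) $\|x_i-z\|\le\rho$ and $\|g_i\|\ge c\eta$ for all $i\le k$;*

*(ii) $\|g_k\|\le C\eta$ and $f(x_k)\le f(z)-c\eta^2$;*

*(iii) $u_k$ is within distance $\rho$ of the negative eigenspace of $\nabla^2f(z)$.*

*Proof.* Take $z=0$ and $f(0)=0$. Choose orthonormal coordinates $x=(x^+,x^-)\in\mathbf R^{n-m}\times\mathbf R^m$ in which

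$$A=\nabla^2f(0)=\operatorname{diag}(A_+,-A_-),$$

with $A_\pm$ diagonal and positive definite. Then $\nabla^2f(x)=A+O(\|x\|)$.

Fix an integer $\nu>\max\{1,n/\gamma\}$, and put $K=n\nu$ and $r=\eta^{1/\nu}$. We choose a small $\zeta$, then a large $R$, and finally take $\eta$ small. In particular, $r\le\zeta$. The constants implied by $O$ and $\asymp$ depend only on $f$ and $\nu$.

Fix $v$ with $r\le\|v\|\le2r$, and start from $x_0=(v,s)$. For $k\le K$, call $s$ *$k$-regular* if $\|x_i^-\|<\zeta\|x_i^+\|$ for all $i<k$.

**Step 1: sizes.** If $s$ is $k$-regular, then for $i<k$,

$$\|d_i\|\asymp\|g_i\|\asymp\|x_i\|=O(r),\qquad\alpha_i\asymp1,\qquad\|x_{i+1}\|=O(\|x_i\|).\tag{17}$$

Moreover, if $r\le\zeta'\le\zeta$ and $\|x_j^-\|\le\zeta'\|x_j^+\|$ for all $j\le i$, then

$$\|g_i^-\|+\|d_i^-\|+\|x_{i+1}^-\|+\|g_{i+1}^-\|=O(\zeta'\|x_i\|).\tag{18}$$

We prove both statements by induction on $i$. The induction hypothesis gives

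$$\|\beta_id_{i-1}\|=O(\|x_i\|^2/\|x_{i-1}\|)=O(\|x_i\|),\qquad\|\beta_id_{i-1}^-\|=O(\zeta'\|x_i\|).\tag{19}$$

Also $g_i=Ax_i+O(r\|x_i\|)$ and $\|d_i\|\ge\|g_i\|$. This proves the assertions about $g_i$ and $d_i$.

For small $\zeta$, it follows that $d_i^T\nabla^2f(x)d_i$ is positive and of order $\|d_i\|^2$ throughout a fixed ball about $0$. Since $g_i^Td_i=-\|g_i\|^2$, the zero in (4) is simple and $\alpha_i\asymp1$. The remaining assertions follow.

Since $K$ is fixed, (17) also gives $\|g_j\|=O(\|g_i\|)$ for $i\le j\le k$, and the coefficients $\beta_j$ are bounded. By the implicit function theorem, the $k$-regular parameters form an open set on which $x_i$ and $d_i$, for $i\le k$, are $C^1$ functions of $s$.

**Step 2: rapid approach.** Let $s$ be $K$-regular. We claim that

$$g_j^Td_i,\quad g_j^Tg_i,\quad d_j^TAd_i\quad\text{are all }O(r\|g_i\|^2)\qquad(0\le i<j\le K).\tag{20}$$

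We use

$$g_{i+1}=g_i+\alpha_iAd_i+O(r\|g_i\|).\tag{21}$$

Assume (20) up to $j$, and prove its three parts for $j+1$ in turn.

For the first part, $g_{j+1}^Td_j=0$. For $i<j$,

$$g_{j+1}^Td_i=g_j^Td_i+\alpha_jd_j^TAd_i+O(r\|g_i\|^2).$$

For the second part, use $g_i=-d_i+\beta_id_{i-1}$ and $\beta_i\|g_{i-1}\|^2=\|g_i\|^2$. The term in $\beta_i$ is absent for $i=0$.

For the third part, (21) gives, when $i<j$,

$$d_{j+1}^TAd_i=-\alpha_i^{-1}g_{j+1}^T(g_{i+1}-g_i)+\beta_{j+1}d_j^TAd_i+O(r\|g_i\|^2).$$

When $i=j$, use (21) and the exact identity $d_{j+1}^T(g_{j+1}-g_j)=g_{j+1}^Tg_j$. This proves (20).

The Gram matrix of $n+1$ unit vectors in $\mathbf R^n$ is singular, so it has an off-diagonal entry of modulus at least $1/n$. Among any nonzero $g_l,\dots,g_{l+n}$, (20) therefore gives a pair $i<j$ with $\|g_j\|=O(r\|g_i\|)$. Hence $\|g_{l+n}\|=O(r\|g_l\|)$, which is also true if $g_{l+n}=0$. Applying this $\nu$ times yields

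$$\|x_K\|=O(r^{\nu+1})=O(r\eta).\tag{22}$$

**Step 3: dependence on $s$.** A dot denotes the derivative with respect to $s$. Define bounded diagonal matrices $X_i\succeq I$ and $Y_i\succeq0$ by

$$X_0=I,\qquad Y_0=A_-,\qquad X_{i+1}=X_i+\alpha_iY_i,\qquad Y_{i+1}=A_-X_{i+1}+\beta_{i+1}Y_i.$$

At a $k$-regular parameter, we claim that

$$\dot x_i=\binom0{X_i}+O(\zeta),\qquad\dot d_i=\binom0{Y_i}+O(\zeta)\qquad(i\le k).\tag{23}$$

This holds for $i=0$. Assume it for some $i<k$, and put $H=\nabla^2f(x_{i+1})$. Differentiating $g_{i+1}^Td_i=0$ and using (18) gives

$$(d_i^THd_i)\dot\alpha_i=-d_i^TH(\dot x_i+\alpha_i\dot d_i)-g_{i+1}^T\dot d_i=O(\zeta\|x_i\|).$$

Thus $d_i\dot\alpha_i=O(\zeta)$, which proves the formula for $\dot x_{i+1}$. In the same way,

$$\|g_i\|^2\dot\beta_{i+1}=2g_{i+1}^T\dot g_{i+1}-2\beta_{i+1}g_i^T\dot g_i=O(\zeta\|x_i\|).$$

Thus $d_i\dot\beta_{i+1}=O(\zeta)$, which proves the formula for $\dot d_{i+1}$.

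Let $C_0\ge1$ bound the derivatives and the implied constants in (23). Suppose that a parameter $\bar s$ has iterates with $\bar x_i\ne0$ and $\|\bar x_i^-\|\le\frac14\zeta\|\bar x_i^+\|$ for $i<k$. Then the whole ball

$$\|s-\bar s\|\le\frac{\zeta}{8C_0}\min_{i<k}\|\bar x_i^+\|\tag{24}$$

is $k$-regular. Indeed, if it is $i$-regular with $i<k$, integrating (23) gives $\|x_i-\bar x_i\|\le\frac18\zeta\|\bar x_i^+\|$, so it is $(i+1)$-regular. On this ball, for small $\zeta$, integration also gives

$$\begin{aligned}\|x_i-\bar x_i\|&\le C_0\|s-\bar s\|\qquad(i\le k),\\ \|x_k^+-\bar x_k^+\|&\le C_0\zeta\|s-\bar s\|,\\ (s-\bar s)^T(x_k^--\bar x_k^-)&\ge\tfrac12\|s-\bar s\|^2.\end{aligned}\tag{25}$$

**Step 4: a reference run.** We construct parameters $s_k$ whose runs satisfy

$$x_k^-=0,\qquad x_i\ne0\ \text{ and }\ \|x_i^-\|=O(r\|x_i^+\|)\quad(i<k).\tag{26}$$

Take $s_0=0$. Suppose that $s_k$ is given, $k<K$ and $x_k\ne0$. By (18), $e=\|x_{k+1}^-\|$ is $O(r\|x_k\|)$, and hence $O(r\|x_i\|)$ for every $i\le k$.

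For small $r$, the ball $\|s-s_k\|\le2e$ lies in (24) with $k+1$ in place of $k$. On its boundary, (25) gives $(s-s_k)^Tx_{k+1}^-(s)\ge0$. By Brouwer's theorem, $x_{k+1}^-$ vanishes at some point $s_{k+1}$ of this ball. Each $x_i$ with $i\le k$ has moved by $O(r\|x_i\|)$, so (26) holds for $k+1$.

Stop when $k=K$ or $x_k=0$, and denote the resulting parameter and run by $\bar s$ and $\bar x_i$. Its first point has norm at least $r$. By (22), its last point has norm less than $\eta$.

**Step 5: nearby runs.** At least one of the $K+2$ intervals

$$[R^{2l}\eta,R^{2l+2}\eta),\qquad0\le l\le K+1,$$

contains none of the numbers $\|\bar x_i\|$. For that $l$, put $\xi=R^{2l+1}\eta$. Since $r/\eta\to\infty$, there is an index $k\ge1$ with

$$\|\bar x_k\|<\xi/R,\qquad\|\bar x_i\|\ge R\xi\quad(i<k).$$

Let $\xi\le\|s-\bar s\|\le2\xi$. For large $R$, this parameter lies in (24). By (25), $\|x_i\|\ge R\xi/2$ for $i<k$, and

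$$\|x_k^+\|\le(R^{-1}+2C_0\zeta)\xi,\qquad\|x_k^-\|\ge\xi/3,\qquad\|x_k\|\le(2C_0+1)\xi.$$

For small $\zeta$ and large $R$, the negative part of $A$ dominates in $f(x_k)$. Thus $f(x_k)\le-c\xi^2$ for some $c>0$. Since $\eta\le\xi\le R^{2K+3}\eta$, this proves (i) and (ii).

As in (19), $\|\beta_kd_{k-1}\|=O(\xi/R)$. Hence $\|u_k^+\|=O(R^{-1}+\zeta)$, which proves (iii).

Let $E_\eta$ be the set of all starting points satisfying (i)–(iii). Each of its sections over $r\le\|v\|\le2r$ contains an annulus with radii $\xi$ and $2\xi$, where $\xi\ge\eta$. By Fubini's theorem, its volume is at least a positive constant times $r^{n-m}\eta^m$. This exceeds $\eta^{m+\gamma}$ for small $\eta$. ∎

After such a passage, Lemma 2 bounds every later slope by $C\eta$. The method could still finish quickly if a search line happened to pass almost exactly through a minimizer. We exclude this by a tilt.

Around each local minimizer choose concentric closed balls $B'\subset B$, with the balls $B$ disjoint, such that

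$$\nabla^2f\succ0\ \text{ on }B,\qquad\max_{B'}f<\min_{\partial B}f.\tag{27}$$

Let $W$ be the union of the balls $B'$. Let $\chi$ be any smooth function that is supported in the interior of $W$ and equals $1$ near each local minimizer. Put

$$f_a(x)=f(x)-\chi(x)\,a^Tx.$$

Choose $a_0,\lambda>0$ so that, for $\|a\|\le a_0$, the following hold on each $B$:

- $f_a$ satisfies (27), and $\lambda I\preceq\nabla^2f_a\preceq\lambda^{-1}I$;
- the minimizer $z_B(a)$ of $f_a$ in $B$ lies in the interior of $\{\chi=1\}$.

Then $f_a$ satisfies Assumption (3.1) and has the same saddles as $f$.

Run the method without its stopping test from $x_0\notin W$. If it lands on a critical point, it stays there. Let $\kappa\le\infty$ be the first index for which the segment $[x_\kappa,x_{\kappa+1}]$ meets $W$. The search (4) takes the first stationary point, and $f_a=f$ outside $W$. Therefore $\kappa$, the points $x_0,\dots,x_\kappa$, the line $x_\kappa+\mathbf Rd_\kappa$ and the ball $B'$ that is entered are all independent of $a$.

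Let $\operatorname{miss}(x_0,a)$ be the distance from this line to the corresponding $z_B(a)$. Put $\operatorname{miss}(x_0,a)=\infty$ if $\kappa=\infty$.

**Lemma 6.** *There are $c,C>0$ such that the following hold for $0<D\le1$.*

*(i) For every Borel probability measure $Q$ on the complement of $W$,*

$$\int_{\|a\|\le a_0}Q\{x_0:\operatorname{miss}(x_0,a)<D\}\,da\le CD.$$

*(ii) Suppose that $\operatorname{miss}(x_0,a)\ge D$ and that $\|g_k\|\le\eta$ for some $k\le\kappa$. In the run on $f_a$, every iterate with $i\le\kappa+cD^2/\eta^2$ is at distance at least $cD$ from all local minimizers. Those with $i>\kappa$ also have $\|g_i\|\ge cD$.*

*Proof.* (i) We have $a=\nabla f(z_B(a))$, and $\nabla f$ is Lipschitz on $B$. The points of $B$ within $D$ of a given line have volume $O(D^{n-1})$. Their image under $\nabla f$ therefore has volume $O(D^{n-1})$ too. Apply Fubini's theorem and $n\ge2$.

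(ii) The iterates with $i\le\kappa$ lie outside $W$, so their distance from the minimizers is bounded below. Suppose that $\kappa<\infty$. The function $f_a$ decreases along the whole polygon. By (27), the polygon stays in $B$ once it has met $B'$.

Write $f^*=f_a(z_B(a))$. Since $x_{\kappa+1}$ lies on the entering line,

$$f_a(x_{\kappa+1})-f^*\ge\lambda D^2/2.$$

For $i>\kappa$, strong convexity and Lemma 2 give

$$f_a(x_i)-f_a(x_{i+1})\le\max_{t\ge0}\left(h_it-\tfrac\lambda2t^2\right)\le\frac{\eta^2}{2\lambda}.$$

Thus $f_a(x_i)-f^*\ge\lambda D^2/4$ for $\kappa<i\le\kappa+1+\lambda^2D^2/(2\eta^2)$. For these indices, $\|x_i-z_B(a)\|\ge\lambda D/\sqrt2$ and $\|g_i\|\ge\lambda^2D/\sqrt2$. The other minimizers are at a fixed positive distance from $B$. ∎

Let $T_\epsilon$ be the first index at which the run without a stopping test is within $\epsilon$ of a local minimizer. Let $\mathbf P$ and $\mathbf E$ refer to a random $x_0$ whose density is bounded below by a positive constant near every saddle. The uniform distribution on a large ball is an example.

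**Theorem 7.** *Let $n\ge2$. Let $f$ be $C^3$, satisfy Assumption (3.1), and have a lowest saddle of index $m$. For almost every $a$ with $\|a\|\le a_0$, the unrestarted FR, CD and DY methods with the exact search (4), applied to $f_a$, have the following properties for every $\gamma\in(0,1)$.*

*(a) There is $k_0$, independent of $\epsilon$, such that*

$$\mathbf P(N_\epsilon>k)\ge k^{-m/2-\gamma}\qquad\text{whenever }k_0\le k\le\epsilon^{-2+\gamma}.$$

*(b) If $m=1$, which is always the case for $n=2$, then $\mathbf EN_\epsilon\ge\epsilon^{-1+\gamma}$ for all small $\epsilon$.*

*(c) If $f$ has at least two local minimizers, then $\mathbf ET_\epsilon=\infty$ for all small $\epsilon$.*

*Proof.* We use the basic theorem of Morse theory [17]: a compact sublevel set at a regular value has the homotopy type of a complex with one $j$-cell for each critical point of index $j$ in it.

Just below the lowest saddle, every component of the sublevel set is therefore contractible. If that saddle $z$ had index $n$, a small sphere about $z$ would lie in such a component. The sphere would then be contractible in $\mathbf R^n\setminus\{z\}$, which is false. Hence $m\le n-1$.

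**(a)** Fix a small $\gamma'>0$. Apply Lemma 5 to $z$ with exponent $\gamma'$. Take $\rho$ so small that the $\rho$-ball about $z$ avoids $W$ and the density is bounded below on it. The index $k$ of that lemma then satisfies $k\le\kappa$.

For $\eta=2^{-j}$, let $\pi_j(a,D)$ be the fraction of the volume of $E_\eta$ on which $\operatorname{miss}(x_0,a)<D$. By Lemma 6(i),

$$\sum_j\int\pi_j(a,2^{-j\gamma'})\,da<\infty.$$

Thus, for almost every $a$ and all large $j$, at least half of $E_\eta$ has $\operatorname{miss}(x_0,a)\ge\eta^{\gamma'}$. Consider such a starting point. Below, $c$ denotes positive constants independent of $\eta$ and $\epsilon$.

- For $i\le k$, Lemma 5 gives $\|g_i\|\ge c\eta$.
- For $k\le i\le\kappa$, the point $x_i$ is outside $W$, and $f(x_i)$ is at least $c\eta^2$ below the value at every saddle. Hence $\operatorname{dist}(x_i,Z)\ge c\eta$, and (8) gives $\|g_i\|\ge c\eta$.
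- For $\kappa<i\le\kappa+c\eta^{-2+2\gamma'}$, Lemma 6(ii) gives $\|g_i\|\ge c\eta^{\gamma'}$.

Therefore, for all small dyadic $\eta$,

$$\mathbf P\big(N_\epsilon>c\eta^{-2+2\gamma'}\big)\ge c\eta^{m+\gamma'}\qquad\text{if }\epsilon<c\eta.\tag{28}$$

Now let $k$ be any large integer. Choose the largest dyadic $\eta$ with $c\eta^{-2+2\gamma'}\ge k$. It is of order $k^{-1/(2-2\gamma')}$. Suppose that

$$2\gamma'<\gamma,\qquad\frac{m+\gamma'}{2-2\gamma'}<\frac m2+\gamma.$$

Then $k\le\epsilon^{-2+\gamma}$ implies $\epsilon<c\eta$ for large $k$, and (28) proves (a). Taking a sequence $\gamma'\to0$ gives one null set of tilts for all $\gamma$.

**(b)** Apply (a) with $\gamma/4$ in place of $\gamma$ and with $k=\lfloor\epsilon^{-2+\gamma/4}\rfloor$. For small $\epsilon$,

$$\mathbf EN_\epsilon\ge k\,\mathbf P(N_\epsilon>k)\ge k^{1/2-\gamma/4}\ge\epsilon^{-1+\gamma}.$$

**(c)** Two local minimizers lie in one component of a sufficiently high sublevel set. The corresponding complex must contain a 1-cell, so $f$ has a saddle of index one. Define $E_\eta$ and $\pi_j$ for this saddle, with exponent $1/2$ in Lemma 5.

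By Fatou's lemma and Lemma 6(i),

$$\int\liminf_{j\to\infty}\pi_j(a,D)\,da\le CD.$$

Let $D$ tend to zero along a sequence. For almost every $a$ there is then a fixed $D>0$ such that $\pi_j(a,D)<1/2$ for infinitely many $j$. For these $j$ and every $\epsilon<cD$, Lemma 6(ii) gives

$$\mathbf ET_\epsilon\ge c\,\eta^{3/2}\cdot D^2\eta^{-2},\qquad\eta=2^{-j}.$$

The right side is unbounded. ∎

## 5. A Test Problem

The tilt serves only to make the entering line miss the minimizer. For some functions this can be checked directly. Consider

$$f(v,w)=\tfrac12(v-qw^2)^2+\tfrac14(w^2-1)^2.\tag{29}$$

This function satisfies Assumption (3.1). Its critical points are the minimizers $(q,\pm1)$ and a saddle at the origin with Hessian $\operatorname{diag}(1,-1)$.

**Corollary 8.** *Fix a sufficiently small $q\ne0$, and let $x_0$ be uniform on $[-2,2]^2$. Apply the methods to (29) with exact line search. Then IR1, YWH and WYL satisfy $N_\epsilon=O(\log(1/\epsilon))$ uniformly in $x_0$. For every $\gamma\in(0,1)$ and all small $\epsilon$, FR, CD and DY satisfy*

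$$\mathbf EN_\epsilon\ge\epsilon^{-1+\gamma},\qquad\mathbf ET_\epsilon=\infty.$$

*Proof.* The first assertion follows from Lemma 1 and Theorem 4.

Choose balls $B'\subset B$ about $(0,\pm1)$ that satisfy (27) for $q=0$. For small $q$ they still satisfy (27), and the minimizers lie in the interiors of the balls $B'$. This is all that the proof of Lemma 6(ii) requires when $a=0$.

On the axis $v=0$ we have $\partial f/\partial w=w\big((1+2q^2)w^2-1\big)$. Along each half-axis, the outward derivative is therefore negative from just after the origin up to a point in the interior of $B'$.

Apply Lemma 5 with a small $\rho$. The ray from $x_k$ in the direction $u_k$ is close to one of these half-axes. Its derivative is initially negative. It stays negative in a fixed neighbourhood of the origin, where the second derivative along the ray is negative. By continuity, it then stays negative until the ray enters $B'$.

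Hence $\kappa=k$ and, for small $\rho$, $\operatorname{miss}(x_0,0)\ge|q|/2$ on all of $E_\eta$. The proof of Theorem 7 now applies with $a=0$. ∎

## 6. Conclusion

Under exact line search, one small gradient bounds every later slope of FR, CD and DY. A nondegenerate saddle of index one produces a gradient of size $\eta$ with probability at least $\eta^{1+o(1)}$. After almost every small tilt, a fixed fraction of these runs then needs at least $\eta^{-2+o(1)}$ iterations to come within $\eta$ of a minimizer. The angle factor in IR1, YWH and WYL removes this delay on every function satisfying Assumption (3.1). When a lowest saddle has index one, Theorems 4 and 7 give an exponential gap in mean iteration count, for the same function, line search and stopping test.

The lower bounds are asymptotic, concern unrestarted methods with exact search, and require the starting distribution to have positive density near the saddle. We have not shown that their exponents are sharp. The upper bound concerns the gradient test and does not exclude stopping near a saddle. All constants depend on the objective function.
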